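# Equilibrium portfolio selection with hidden or correlated regimes: global existence and a sharp threshold for uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor's relative risk aversion depends on the terminal market regime, and she averages her certainty equivalents conditional on that regime. We study this time-inconsistent problem when the regime is hidden or correlated with returns. Information is Brownian, the market coefficients and the relative volatilities of beliefs are bounded, the market may be incomplete, and portfolios are unconstrained. Utilities are CRRA with coefficients $1<\alpha_1\le\dots\le\alpha_N$. Existence is studied in nondegenerate Lipschitz factor models in which the regime probabilities stay away from zero before the horizon. For two regimes we prove that every such model has exactly one equilibrium if and only if $\alpha_2-\alpha_1\le1$. Above this threshold, if the first regime is sufficiently unlikely, a market without risk premium has a continuum of self-fulfilling gambling equilibria. We give an explicit sufficient condition for $N$ regimes. For two regimes with scalar correlation, including the hidden bull and bear market, there is a unique bounded equilibrium for every gap and every horizon. The proofs use an entropy estimate, which also bounds the cost of time-inconsistency. If the regime is independent of the market and regime 1 has probability $p_1$, every equilibrium attains at least the fraction $p_1^{\alpha_N}$ of the pre-committed optimum, for every horizon.

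**Keywords.** Portfolio selection, Beliefs-dependent utilities, Hidden regimes, Certainty equivalents, Equilibrium strategy, Quadratic BSDE systems

**MSC codes.** 91G10, 93E20, 60H30

## 1. Introduction

There is evidence that risk aversion rises in bad times (Gordon and St-Amour, 2000; Guiso et al., 2018). Utilities belonging to different regimes cannot be compared directly, but their certainty equivalents can. Building on Desmettre and Steffensen (2023), Chen, Guan and Liang (2024) therefore proposed the objective

$$
\sum_{j}\mathbb P(\epsilon_T=j\mid\mathcal F_t)\,(u^j)^{-1}\Big(\mathbb E\big[u^j(X_T)\mid\mathcal F_t,\ \epsilon_T=j\big]\Big),\tag{1.1}
$$

where $X_T$ is terminal wealth, $\epsilon_T$ is the terminal regime and $u^j$ is the utility in regime $j$. This objective is time-inconsistent, so one looks for an equilibrium among the investor's successive selves (Strotz, 1955; Ekeland and Lazrak, 2006).

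Chen et al. assume that the regime is observed and independent of the return shocks. For two CRRA utilities they arrive at ordinary differential equations. In practice investors infer the regime from returns, as in the beliefs-dependent model of Berrada et al. (2018). Return shocks then move the investor's beliefs about her own future risk aversion, and a hedging demand appears. The equilibrium condition becomes a fully coupled system of backward stochastic differential equations (BSDEs) with quadratic growth. Such systems can fail to have a solution (Frei and dos Reis, 2011).

Several related cases have been studied. For risk aversion independent of a market with deterministic coefficients, Liang, Wang and Xia (2024) and Cheng et al. (2025) characterize the deterministic equilibria. Multiplicity occurs there only when risk aversion has infinite mean. Cheng et al. also report a result of He, Jiang and Xia for the Heston model, based on a Riccati equation. Liang, Xia and Yuan (2023) give first-order conditions for law-dependent preferences with random coefficients and study a quadratic system for weighted utility. Aquino et al. (2025) let risk aversion depend on a diffusion correlated with the stock. They prove a verification theorem and solve their equations numerically. We know of no existence theorem for (1.1) with regime-dependent risk aversion and a hidden or correlated regime.

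This paper treats CRRA utilities with $1<\alpha_1\le\dots\le\alpha_N$ in a Brownian filtration with bounded coefficients. It makes the following contributions.

(1) In the factor models of Assumption 5.1, an equilibrium exists for every horizon if

$$
(\alpha_N-1)(\alpha_{N-1}-1)\le(\alpha_1-1)\,\alpha_{N-1}.\tag{1.2}
$$

It is a bounded feedback strategy, and it is unique among all admissible strategies, Markov or not (Theorem 5.2). No smallness is required of the market coefficients or correlations.

(2) For two regimes, (1.2) reads $\alpha_2-\alpha_1\le1$, and this condition is sharp (Theorem 6.1). When it fails and regime 1 is sufficiently unlikely, there are equilibria in which the investor gambles on a stock with no risk premium and loses most of her certainty equivalent.

(3) For two regimes in a factor model with scalar correlation, there is exactly one bounded equilibrium, whatever the gap (Theorem 5.2). This solves the bull and bear model in which the regime is a hidden irreducible Markov chain (Corollary 7.2).

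(4) If the regime probabilities stay bounded below, every equilibrium is within a constant factor of the pre-committed optimum (Theorem 4.1). The factor does not depend on the horizon, and no Markov structure is needed.

Section 2 formulates the problem, and Section 3 proves the verification theorem. Section 4 bounds the cost of time-inconsistency. Section 5 proves existence and uniqueness, and Section 6 shows that the threshold is sharp. Section 7 treats hidden regimes and long horizons.

## 2. Financial model and problem formulation

### 2.1. The financial model

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$. Its augmented filtration $\{\mathcal F_t\}_{t\in[0,T]}$ is the investor's information, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A bond pays the rate $r$. The stocks are driven by the first $n_0\le n$ coordinates of $W$ and have an invertible volatility matrix. Let $\Pi$ be the projection onto these coordinates, and let $\theta=\Pi\theta$ be the market price of risk.

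The terminal regime $\epsilon_T$ takes values in $S=\{1,\dots,N\}$, $N\ge2$, and is not assumed to be $\mathcal F_T$-measurable. The investor's beliefs are $p^j_t=\mathbb P(\epsilon_T=j\mid\mathcal F_t)$. The following assumption holds throughout.

**Assumption 2.1.** We have $p^j_0>0$ and $dp^j=p^j\nu^j\cdot dW$. The processes $r,\theta,\nu^j$ are progressively measurable and bounded.

### 2.2. The wealth process and trading strategy

We describe a strategy by the volatility vector of wealth. This is a progressively measurable process $\pi=\Pi\pi$ with $\int_0^T|\pi|^2dt<\infty$, and

$$
dX=X\big[r\,dt+\pi\cdot(\theta\,dt+dW)\big],\qquad X_0>0.
$$

### 2.3. Objective function and equilibrium strategy

Let $u^j(x)=x^{1-\alpha_j}/(1-\alpha_j)$, where $1<\alpha_1\le\dots\le\alpha_N$, and put $\kappa_j=\alpha_j-1$. Define

$$
M^j_t=\mathbb E_t\big[p^j_TX_T^{-\kappa_j}\big],\qquad V^j_t=(M^j_t/p^j_t)^{-1/\kappa_j},\qquad \ell^j_t=\log(V^j_t/X_t).
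$$

By Bayes' rule, $V^j_t$ is the certainty equivalent conditional on $\epsilon_T=j$. Hence (1.1) equals $J_t(\pi)=\sum_jp^j_tV^j_t$.

**Definition 2.2.** A strategy is *admissible* if $\ell=(\ell^1,\dots,\ell^N)$ is bounded. An admissible $\pi$ is an *equilibrium* if, for almost every $t$ and every bounded strategy $v$,

$$
\frac1h\Big(J_t\big(\pi+v\mathbf 1_{[t,t+h)}\big)-J_t(\pi)\Big)^+\longrightarrow0\quad\text{in probability as }h\downarrow0.\tag{2.1}
$$

Admissibility means that the certainty equivalents remain comparable to current wealth. Every bounded strategy is admissible. All equilibria constructed below satisfy (2.1) at *every* $t<T$, so allowing a null set only strengthens the uniqueness results. For a feedback rule that does not depend on wealth, (2.1) is also the closed-loop condition.

**Remark 2.3.** Conditioning on $\epsilon_T$ changes the law of the observed state, as in Aquino et al. (2025). Here it adds the drift $\nu^j$ to $W$. For an observed chain it multiplies the rate of a jump from $i$ to $k$ by $\mathbb P(\epsilon_T=j\mid\epsilon_t=k)/\mathbb P(\epsilon_T=j\mid\epsilon_t=i)$. This factor is absent from the generator in the arXiv version of Chen et al. (2024), and we do not use their verification theorem. Their filtration has jumps, so their model is not a special case of ours.

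## 3. Verification theorem

### 3.1. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. For an Itô process we write $d\xi=\mathcal D\xi\,dt+\mathcal Z\xi\cdot dW$. The BMO norm on $I=[t_0,t_1]$ is defined by

$$
\|\beta\|_I^2=\sup_{t\in I}\Big\|\mathbb E_t\int_t^{t_1}|\beta|^2ds\Big\|_\infty .
$$

Allowing stopping times gives the same supremum. We use three standard facts. For the first two, see Kazamaki (1994, Chapters 2 and 3).

**(B1)** If $\|\beta\|_I<1$, then $\mathbb E_t\exp(\int_t^{t_1}|\beta|^2ds)\le(1-\|\beta\|_I^2)^{-1}$. Consequently, any bound on $\|\beta\|_I$ bounds all conditional moments of $\int|\beta|^2ds$ and all conditional exponential moments of $\int|\beta|\,ds$.

**(B2)** If $\|\zeta\|_I\le K$, the stochastic exponential of $\int\zeta\cdot dW$ defines a probability $\mathbb Q$, which we call the measure with drift $\zeta$. The BMO norms under $\mathbb P$ and $\mathbb Q$ are equivalent. For $0\le A\le1$, the reverse Hölder inequality gives $\mathbb E^{\mathbb Q}_tA\le C(\mathbb E_tA)^c$ and $\mathbb E_tA\le C(\mathbb E^{\mathbb Q}_tA)^c$. All constants depend only on $K$.

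**(B3)** For continuous adapted $\xi$ and progressively measurable $z$,

$$
\mathbb E\int_I|\beta|^2\xi^2ds\le\|\beta\|_I^2\,\mathbb E\sup_I\xi^2,\qquad 
\mathbb E\Big(\int_I|\beta||z|\,ds\Big)^2\le4\|\beta\|_I^2\,\mathbb E\int_I|z|^2ds .
$$

The first inequality follows by integrating by parts against the running maximum of $\xi^2$. The second follows from the first by duality and Doob's inequality.

### 3.2. The equilibrium system

Put $m_j=p^je^{\ell^j}/\sum_ip^ie^{\ell^i}$ and $\bar\alpha=\sum_jm_j\alpha_j$. Consider the system

$$
\begin{aligned}
d\ell^j&=f^jdt+Z^j\cdot dW,\qquad \ell^j_T=0,\\
f^j&=\tfrac{\kappa_j}2|Z^j+\pi|^2+\tfrac12|\pi|^2-\nu^j\cdot(Z^j+\pi)-\theta\cdot\pi-r,
\end{aligned}\tag{3.1}
$$

$$
\pi=\frac1{\bar\alpha}\Big[\theta+\Pi\sum_jm_j(\nu^j-\kappa_jZ^j)\Big].\tag{3.2}
$$

A solution is called *bounded* if $\ell$ is bounded.

**Theorem 3.1 (Verification theorem).** The equilibria are exactly the processes $\pi$ given by bounded solutions of (3.1)–(3.2). For such a solution, $\pi$ and $Z$ are in BMO. If $Z$ is bounded on each $[0,T-\varepsilon]$, then (2.1) holds for every $t<T$.

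*Proof.* **Step 1: The dynamics.** Let $\pi$ be admissible and write $dM^j=M^j\zeta^j\cdot dW$. Itô's formula gives (3.1), with $\zeta^j=\nu^j-\kappa_j(Z^j+\pi)$. Since $\kappa_j>0$,

$$
f^j\ge c\big(|Z^j|^2+|\pi|^2\big)-C.\tag{3.3}
$$

By localization, the BMO norms of $Z$, $\pi$ and $\zeta^j$ are bounded in terms of $\|\ell\|_\infty$ and $T$. Moreover,

$$
\ell^j_t\le C(T-t)\quad\text{for every admissible strategy.}\tag{3.4}
$$

Conversely, suppose that a bounded $\ell$ satisfies (3.1) for some strategy $\pi$. The same BMO bounds hold, so $p^j(Xe^{\ell^j})^{-\kappa_j}$ is a martingale by (B2). It therefore equals $M^j$, and $\pi$ is admissible.

**Step 2: Deviations.** Let $\mathbb Q^j$ be the measure with drift $\zeta^j$, and put

$$
\Delta^j=\theta-\pi+\Pi\zeta^j .
$$

Condition (3.2) is equivalent to $\sum_jm_j\Delta^j=0$.

The deviation in (2.1) multiplies $X_T^{-\kappa_j}$ by $\mathcal N^je^{-\kappa_jI^j}$. Here $\mathcal N^j$ is the stochastic exponential of $-\kappa_j\int_t^{t+h}v\cdot(dW-\zeta^jds)$, and

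$$
I^j=\int_t^{t+h}\big(v\cdot\Delta^j-\tfrac12\alpha_j|v|^2\big)ds .
$$

Under $\mathbb Q^j$, conditionally on $\mathcal F_t$, the variable $\mathcal N^j-1$ is centered and is $O(\sqrt h)$ in $L^4$. Since $|I^j|^2\le Ch\int_t^{t+h}(1+|\Delta^j|^2)ds$, (B1) shows that $I^j$ is $o(\sqrt h)$ in $L^4$ and has bounded exponential moments. Thus $V^j_t$ is multiplied by $1+\mathbb E^{\mathbb Q^j}_tI^j+o(h)$, and

$$
\frac{J_t(\pi+v\mathbf 1_{[t,t+h)})-J_t(\pi)}{hJ_t(\pi)}=\frac1h\sum_jm_j(t)\,\mathbb E_t^{\mathbb Q^j}I^j+o(1).\tag{3.5}
$$

Almost every $t$ is a Lebesgue point of all the maps $s\mapsto\Delta^j_s\in L^1(\mathbb Q^j)$. Also $\mathbb E_t|M^j_s/M^j_t-1|\to0$ as $s\downarrow t$. At such a point, (3.5) therefore equals

$$
\frac1h\,\mathbb E_t\int_t^{t+h}\Big(v_s\cdot\sum_jm_j(t)\Delta^j_t-\tfrac12\bar\alpha_t|v_s|^2\Big)ds+o(1)
$$

in probability. If (3.2) holds, this proves (2.1). If (3.2) fails, then (2.1) fails for the constant deviation $v=\sum_jm_j(t)\Delta^j_t/\bar\alpha_t$, restricted to an event on which it is bounded.

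Finally, suppose that (3.2) holds and that $Z$ is bounded near $t$. Then

$$
\sum_jm_j(t)\,\mathbb E_t^{\mathbb Q^j}[v_s\cdot\Delta^j_s]=\mathbb E_t\Big[v_s\cdot\sum_j\Big(m_j(t)\frac{M^j_s}{M^j_t}-m_j(s)\Big)\Delta^j_s\Big]\longrightarrow0
$$

as $s\downarrow t$. So (3.5) gives (2.1) at $t$. ∎

We will use the quadratic part of the system. Put

$$
a=-\frac1{\bar\alpha}\Pi\sum_jm_j\kappa_jZ^j,\qquad q_j=\kappa_j|Z^j+a|^2+|a|^2 .
$$

Under (3.2) the difference $\pi-a$ is bounded, so

$$
f^j=\tfrac12q_j+O\big(1+|Z^j|+|a|\big).\tag{3.6}
$$

## 4. The cost of time-inconsistency

Write $\mathrm{CE}^j_t(A)=(\mathbb E_tA^{-\kappa_j})^{-1/\kappa_j}$ for the certainty equivalent without conditioning on the regime. By Jensen's inequality it is nonincreasing in $j$. In this section $\pi$ is an equilibrium, and $\pi'$ is any admissible strategy, with wealth $X'$ normalized by $X'_t=X_t$.

**Theorem 4.1.**

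(a) If $\epsilon_T$ is independent of $W$ and $p_1=\mathbb P(\epsilon_T=1)$, then

$$
J_t(\pi)\ \ge\ p_1^{\alpha_N}\,\mathrm{CE}^1_t(X'_T)\ \ge\ p_1^{\alpha_N}J_t(\pi').
$$

(b) In general, let $t\le T_1\le T\le T_1+1$. Suppose that $p^j\ge\delta>0$ on $[t,T_1]$ for all $j$, and that $|\ell_{T_1}|\le K$. Then

$$
J_t(\pi')+\mathrm{CE}^1_t(X'_T)\le CJ_t(\pi),\qquad J_t(\pi)\le C\,\mathrm{CE}^1_t(X_T),\qquad V^j_t\le CV^i_t\ \ (i\le j).
$$

The constant depends only on $\delta$, $K$, the $\alpha_j$ and the bounds in Assumption 2.1. In particular, it does not depend on $T$. If $T_1=T$, one can take $K=0$.

The theorem rests on the following estimate. It is in the spirit of the relative entropy arguments used in market selection (Blume and Easley, 2006).

**Lemma 4.2.** Suppose that, for constants $w_j>0$, $\Theta\ge1$ and $\underline m>0$,

$$
w_j/\Theta\le(p^j)^{\alpha_j/\kappa_j}\le w_j\ \text{ on }[t,T_1],\qquad m_1(T_1)\ge\underline m .
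$$

Then

$$
\mathbb E^{\mathbb Q^1}_t\log\frac{X'_{T_1}}{X_{T_1}}\ \le\ \frac12\,\mathbb E_t^{\mathbb Q^1}\!\int_t^{T_1}|\Delta^1|^2ds\ \le\ H_0:=\Theta\kappa_N\log\frac{\Theta}{\underline m}.
$$

*Proof.* All stochastic integrals below are $\mathbb Q^1$-martingales by (B2). Under $\mathbb Q^1$, the drift of $\log(X'/X)$ is $(\pi'-\pi)\cdot\Delta^1-\frac12|\pi'-\pi|^2$. This is at most $\frac12|\Delta^1|^2$, which gives the first inequality.

Put $A^j=(M^j)^{-1/\kappa_j}$, so that $p^jV^j=(p^j)^{\alpha_j/\kappa_j}A^j$. The $\mathbb Q^1$-drift of $\log(A^j/A^1)$ is

$$
\frac{|\zeta^j-\zeta^1|^2}{2\kappa_j}+\frac12\Big(\frac1{\kappa_1}-\frac1{\kappa_j}\Big)|\zeta^1|^2\ \ge\ \frac{|\zeta^j-\zeta^1|^2}{2\kappa_N}.
$$

Let $U=\sum_jw_jA^j/(w_1A^1)$. Then $1\le U\le\Theta/m_1$ and $w_jA^j/\sum_iw_iA^i\ge m_j/\Theta$. The logarithm of a sum of exponentials is convex, so the $\mathbb Q^1$-drift of $\log U$ is at least

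$$
\frac1{2\Theta\kappa_N}\sum_jm_j|\zeta^j-\zeta^1|^2 .
$$

The equilibrium condition gives $\Delta^1=\Pi\sum_jm_j(\zeta^1-\zeta^j)$. Hence the last sum is at least $|\Delta^1|^2$. Integrating over $[t,T_1]$ proves the second inequality. ∎

*Proof of Theorem 4.1.* By Lemma 4.2 and Jensen's inequality under $\mathbb Q^1$,

$$
\mathbb E_t\big[M^1_{T_1}(X'_{T_1}/X_{T_1})^{-\kappa_1}\big]\ge e^{-\kappa_1H_0}M^1_t.\tag{4.1}
$$

(a) Take $T_1=T$, $\Theta=1$ and $\underline m=p_1$. Then (4.1) says that $\mathrm{CE}^1_t(X'_T)\le p_1^{-\kappa_N}V^1_t$. Combine this with $J_t(\pi)\ge p_1V^1_t$ and $J_t(\pi')\le\mathrm{CE}^1_t(X_T')$.

(b) The hypotheses bound $H_0$. They also make $M^j_{T_1}$ comparable to $X_{T_1}^{-\kappa_j}$, so $V^j_t$ is comparable to $\mathrm{CE}^j_t(X_{T_1})$. This gives the third inequality and shows that $J_t(\pi)$ is comparable to $\mathrm{CE}^1_t(X_{T_1})$. By (4.1), $\mathrm{CE}^1_t(X'_{T_1})\le CJ_t(\pi)$.

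Applying (3.4) to $\pi'$ at time $T_1$ gives $J_t(\pi')\le C\,\mathrm{CE}^1_t(X'_{T_1})$. Since $\mathbb E_{T_1}\log(X'_T/X'_{T_1})\le C$, Jensen's inequality gives the same bound for $\mathrm{CE}^1_t(X'_T)$. This proves the first inequality. The second follows from

$$
\mathbb E_{T_1}X_T^{-\kappa_1}\le\sum_jp^j_{T_1}(V^j_{T_1})^{-\kappa_1}\le e^{\kappa_1K}X_{T_1}^{-\kappa_1},
$$

where Jensen's inequality is applied conditionally on each regime. ∎

## 5. Global existence and uniqueness

### 5.1. Factor models and the main theorem

Let $Y^{t,y}$ be the unique strong solution, started from $y\in\mathbb R^d$ at time $t$, of a Markovian SDE driven by $W$. The factor is $Y=Y^{0,y_0}$. For a random vector, $\operatorname{Var}$ denotes the sum of the variances of its coordinates.

**Assumption 5.1.** There is a constant $L$ such that the following hold.

- **(F1)** $\mathbb E\sup_{s}|Y^{t,y}_s-Y^{t,y'}_s|^2\le L^2|y-y'|^2$ and $\operatorname{Var}Y^{t,y}_{t+h}\le L^2h$.
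- **(F2)** For bounded Borel $\varphi$, the map $y\mapsto\mathbb E\varphi(Y^{t,y}_{t+h})$ has Lipschitz constant at most $L\|\varphi\|_\infty/\sqrt h$.
- **(F3)** The processes $r,\theta,\nu^j,\log p^j$ are Borel functions of $(t,Y_t)$, uniformly Lipschitz in the second variable. Assumption 2.1 holds along every $Y^{t,y}$, with common bounds.
- **(F4)** For every $T_1<T$, the functions $p^j(t,y)$ are bounded away from zero on $[0,T_1]\times\mathbb R^d$.

The model has *scalar correlation* if there are a subspace $H\subset\mathbb R^n$ and a number $\rho\in[0,1]$ such that $Y$ is driven by the projection of $W$ onto $H$ and $|\Pi z|=\rho|z|$ for all $z\in H$. This covers complete markets and factors independent of the stock noise. It also covers one factor with constant correlation, as in Zariphopoulou (2001). Section 7 gives examples.

**Theorem 5.2.** Let Assumption 5.1 hold, and let $T>0$ be arbitrary. Suppose that either

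(i) condition (1.2) holds, or

(ii) $N=2$ and the model has scalar correlation.

Then there is exactly one bounded equilibrium. It has the form $\hat\pi(t,Y_t)$ and satisfies (2.1) at every $t<T$. In case (i), it is the only equilibrium.

Xing and Žitković (2018) solve Markovian quadratic systems that admit Lyapunov functions, for instance under the triangular condition of Bensoussan and Frehse (2002). System (3.1)–(3.2) is not of that triangular form. Its driver also depends on $\ell$, which their uniqueness theorem excludes. We borrow their idea of combining one-sided bounds in positively spanning directions. The use of small BMO norms on short intervals follows Tevzadze (2008) and Delbaen and Tang (2010).

### 5.2. Four general lemmas

A *regular solution* on $[t_0,t_1]$ is a bounded function $g(t,y)$, uniformly Lipschitz in $y$, with the following property. Along every $Y^{t,y}$, the process $\ell_s=g(s,Y_s^{t,y})$ satisfies the dynamics (3.1)–(3.2), and $Z$ is a bounded function of $(s,Y_s^{t,y})$. When $t_1=T$ we require $g(T,\cdot)=0$.

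**Lemma 5.3.** For every $K$ there is $h>0$ such that each bounded $K$-Lipschitz terminal function at a time $t_1$ gives a regular solution on $[(t_1-h)^+,t_1]$.

*Proof.* In the driver, replace $Z$ by its projection onto the ball of radius $\sqrt N L(LK+1)$. The driver becomes bounded and Lipschitz in $(y,\ell,Z)$. The truncated BSDE has a unique solution, which has the form $g(s,Y_s)$ by the flow property (see El Karoui et al., 1997). By the standard $L^2$ estimate and (F1), $g(s,\cdot)$ is $(LK+1)$-Lipschitz if $h$ is small.

For almost every $s$,

$$
Z^j_s=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb E_s\big[\ell^j_{s+\varepsilon}(W_{s+\varepsilon}-W_s)\big]\quad\text{in }L^2.
$$

Thus $Z$ is a function of $(s,Y_s)$. The Cauchy–Schwarz inequality and (F1) give $|Z^j|\le L(LK+1)$, so the truncation is inactive. ∎

**Lemma 5.4.** There is $\varepsilon_0>0$ with the following property. Let $(\ell,Z)$ and $(\ell',Z')$ be bounded solutions of the dynamics on $I=[t,s]$, along factor paths $Y$ and $Y'$. If $\beta=1+|Z|+|Z'|$ satisfies $\|\beta\|_I\le\varepsilon_0$, then

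$$
\mathbb E\sup_I|\ell-\ell'|^2\le C\,\mathbb E|\ell_s-\ell'_s|^2+C\,\mathbb E\sup_I|Y-Y'|^2 .
$$

*Proof.* The weights $m_j$ are globally Lipschitz in $(y,\ell)$. Hence

$$
|f-f'|\le C\beta|Z-Z'|+C\beta^2\big(|\ell-\ell'|+|Y-Y'|\big).
$$

Put $D=\mathbb E\sup_I|\ell-\ell'|^2+\mathbb E\int_I|Z-Z'|^2$. Doob's inequality and the Itô isometry give

$$
D\le C\,\mathbb E|\ell_s-\ell'_s|^2+C\,\mathbb E\Big(\int_I|f-f'|\Big)^2 .
$$

For $\varepsilon_0\le1$, (B3) bounds the last term by $C\varepsilon_0^2(D+\mathbb E\sup_I|Y-Y'|^2)$. Choose $\varepsilon_0$ small enough to absorb $D$. ∎

Below, $\omega$ denotes a nondecreasing function with $\omega(0+)=0$. It depends only on the model and the stated bounds.

**Lemma 5.5.** Let $\xi$ be a scalar Itô process on $[t,s]$ with $|\xi|\le K$, and let $\beta\ge0$ satisfy $\|\beta\|_{[t,s]}\le K$. Put $\eta=s-t+\|\operatorname{Var}_t\xi_s\|_\infty$.

(a) If $\mathcal D\xi\ge-K(1+\beta+\beta|\mathcal Z\xi|)$, then $\xi_t\le\mathbb E_t\xi_s+\omega(\eta)$.

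(b) If $|\mathcal D\xi|\le K(1+\beta+\beta|\mathcal Z\xi|)$, then $\mathbb E_t\int_t^s|\mathcal Z\xi|^2\le\omega(\eta)$.

*Proof.* Choose $\zeta$ parallel to $\mathcal Z\xi$, with $|\zeta|\le K\beta$, and let $\mathbb Q$ be the measure with drift $\zeta$. We can arrange that the $\mathbb Q$-drift of $\xi$ is at least $-K(1+\beta)$ in case (a), and is at most $K(1+\beta)$ in absolute value in case (b). By (B2),

$$
\mathbb E^{\mathbb Q}_t|\xi_s-\mathbb E_t\xi_s|^2\le\omega(\eta),\qquad\mathbb E^{\mathbb Q}_t\Big(\int_t^s(1+\beta)\Big)^2\le C(s-t).
$$

This proves (a). In case (b), it gives $\mathbb E^{\mathbb Q}_tA\le\omega(\eta)$ for $A=\int_t^s|\mathcal Z\xi|^2$. Since $\xi$ is bounded, $\mathcal Z\xi$ also has bounded BMO norm under $\mathbb Q$, and hence under $\mathbb P$. So $\mathbb E_tA^2\le C$ by (B1). Now use $A\le(A\wedge1)^{1/2}(1+A)$, the Cauchy–Schwarz inequality and (B2). ∎

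**Lemma 5.6.** Let $0<\varepsilon\le\frac12$. Let $\xi_s=\varphi(s,Y^{t,y}_s)$ be a scalar or $\mathbb R^N$-valued Itô process with

$$
|\varphi|\le K,\qquad\mathbb E\int_t^{t+\varepsilon}\big(|\mathcal D\xi|+|\mathcal Z\xi|^2\big)\le K .
$$

Then $\operatorname{Var}\xi_{t+h}\le C\sqrt\varepsilon$ for some $h\in[\varepsilon^{\lceil1/\varepsilon\rceil},\varepsilon]$. The constant depends only on $K$, $L$ and $N$.

*Proof.* Consider the intervals $[t+\varepsilon^{i+1},t+\varepsilon^i]$ for $1\le i\le\lceil1/\varepsilon\rceil$. One of them, say $[s',s]$, contributes at most $K\varepsilon$ to the expectation above. Then $\mathbb E|\xi_s-\xi_{s'}|\le C\sqrt\varepsilon$. Since $\xi$ is bounded,

$$
\mathbb E|\xi_s-\mathbb E_{s'}\xi_s|^2\le\mathbb E|\xi_s-\xi_{s'}|^2\le C\sqrt\varepsilon .
$$

By (F2), $\mathbb E_{s'}\xi_s$ is a function of $Y_{s'}^{t,y}$ with Lipschitz constant $C/\sqrt{s-s'}$. By (F1), its variance is at most $C(s'-t)/(s-s')\le C\varepsilon$. Adding the two bounds proves the lemma. ∎

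### 5.3. The structure of the system under condition (1.2)

Put $\lambda=\kappa_{N-1}/\alpha_{N-1}<1$. Condition (1.2) says that $\lambda\kappa_N\le\kappa_1$. We combine the first $N-1$ regimes by defining

$$
\Psi=\log\frac{\sum_{j<N}\kappa_jp^je^{\ell^j}}{\sum_{j<N}\kappa_jp^j},\qquad
\mu_j=\frac{\kappa_jm_j}{\sum_{i<N}\kappa_im_i},\qquad b^2=\sum_{j<N}\mu_j|Z^j|^2 .
$$

Set $\chi=\lambda\Psi-\ell^N$.

**Lemma 5.7.** Under (1.2), every solution satisfies

$$
\mathcal D(\ell^N-\ell^j)\ge-C\big(1+|Z|+|Z||Z^N-Z^j|\big),\tag{5.1}
$$

$$
\mathcal D\chi\ge-C\big(1+b+b|\mathcal Z\chi|+|\mathcal Z\chi|^2\big).\tag{5.2}
$$

*Proof.* Inequality (5.1) follows from (3.6) and

$$
q_N-q_j\ge\kappa_j(Z^N+Z^j+2a)\cdot(Z^N-Z^j).
$$

For (5.2), put $\psi=\sum_{j<N}\mu_jZ^j$ and $k=(\sum_{j<N}\mu_j/\kappa_j)^{-1}\in[\kappa_1,\kappa_{N-1}]$. Then

$$
a=-\Pi\,\frac{(1-m_N)k\psi+m_N\kappa_NZ^N}{(1-m_N)(1+k)+m_N\alpha_N}.
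$$

Itô's formula and convexity give $\mathcal Z\Psi=\psi+O(1)$ and $\mathcal D\Psi\ge\sum_{j<N}\mu_jf^j-C$. The Cauchy–Schwarz inequality gives $\sum_{j<N}\mu_j\kappa_j|Z^j+a|^2\ge k|\psi+a|^2$. Therefore

$$
2\mathcal D\chi\ge\mathcal Q-C(1+b+|\mathcal Z\chi|),\qquad
\mathcal Q=\lambda\big(k|\psi+a|^2+|a|^2\big)-\kappa_N|Z^N+a|^2-|a|^2 .
$$

Here $\mathcal Q$ is a quadratic form in $(\psi,Z^N)$ with bounded coefficients. We have $|\psi|\le b$ and $\mathcal Z\chi=\lambda\psi-Z^N+O(1)$. So it suffices to prove that $\mathcal Q\ge0$ when $Z^N=\lambda\psi$.

In that case $a=-\gamma\Pi\psi$, where $\gamma$ lies between $\lambda\kappa_N/\alpha_N$ and $k/(1+k)$. Since $\lambda\kappa_N\le k\le\kappa_{N-1}$,

$$
\frac{\lambda\kappa_N}{\alpha_N}\le\gamma\le\frac k{1+k}\le\lambda .
$$

Expanding $\mathcal Q$ gives

$$
\begin{aligned}
\mathcal Q={}&\lambda(k-\lambda\kappa_N)|\psi-\Pi\psi|^2\\
&+\Big[\lambda(1-\gamma)\big(k-(1+k)\gamma\big)+(\lambda-\gamma)(\alpha_N\gamma-\lambda\kappa_N)\Big]|\Pi\psi|^2 .
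\end{aligned}
$$

Every factor is nonnegative. ∎

**Lemma 5.8.** Under (1.2), every solution with $|\ell|\le K$ on $[t,s]$ satisfies

$$
\mathbb E_t\int_t^s|Z|^2\le\omega(\eta),\qquad\eta=s-t+\|\operatorname{Var}_t\ell_s\|_\infty .
$$

*Proof.* By (3.3), $\beta=1+|Z|$ has bounded BMO norm. By Lemma 5.7, we may therefore apply Lemma 5.5(a) to $\ell^N-\ell^j$ and to $\chi$.

Put $d_j=\ell^j_t-\mathbb E_t\ell^j_s$ and $d_*=\min_jd_j$. Let $\bar\Psi$ be the value of $\Psi$ at $(p_t,\mathbb E_t\ell_s)$. Then $\Psi_t-\bar\Psi\ge d_*$. Since $\Psi$ is Lipschitz in $(\log p,\ell)$, we also have $\mathbb E_t|\Psi_s-\bar\Psi|^2\le C\eta$. Lemma 5.5(a) now gives

$$
d_N\le d_*+\omega(\eta),\qquad\lambda d_*\le d_N+\omega(\eta).
$$

Thus $d_*\ge-2\omega(\eta)/(1-\lambda)$. Finally, (3.3) gives $c\,\mathbb E_t\int_t^s|Z^j|^2\le-d_j+C(s-t)$. ∎

### 5.4. The structure of the system under scalar correlation

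Let $N=2$ and $\alpha_1<\alpha_2$, and put

$$
x=\log(m_2/m_1)=\ell^2-\ell^1+\log(p^2/p^1).
$$

We regard $m_1$, $m_2$ and $\bar\alpha$ as functions of $x$. A regular solution is adapted to the projection of $W$ onto $H$, so $Z^1,Z^2\in H$. On $H$ the forms $q_j$ are

$$
q_j(x,z)=\kappa_jz_j^2-2\rho^2\kappa_jz_j\bar z+\rho^2\alpha_j\bar z^2,\qquad\bar z=\frac{m_1\kappa_1z_1+m_2\kappa_2z_2}{\bar\alpha},\tag{5.3}
$$

with products read as inner products. We also use (5.3) for $z\in\mathbb R^2$. Consider the ODE

$$
u'(x)=P(x,u(x)),\qquad P(x,u)=(1+u)\,q_1\big(x,(u,1+u)\big)-u\,q_2\big(x,(u,1+u)\big).\tag{5.4}
$$

The function $P$ is a cubic polynomial in $u$ whose coefficients are smooth in $m_2\in[0,1]$. Direct substitution gives three facts.

- **(P1)** Its leading coefficient is $-(\alpha_2-\alpha_1)(1-\rho^2+\rho^2/\bar\alpha^2)\le-c$. Hence every solution of (5.4) continues to the right forever and stays bounded there.
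- **(P2)** $P(x,0)=\rho^2\alpha_1(m_2\kappa_2/\bar\alpha)^2\ge0$.
- **(P3)** At $m_2=0$ we have $z_1q_2-z_2q_1=z_1B(z)$, and so $P=-uB(u,1+u)$. Here, with $\lambda=\kappa_1/\alpha_1$,

$$
B(z)=\kappa_2z_2^2-\lambda\big(\alpha_1+\rho^2(2\kappa_2-\kappa_1)\big)z_1z_2+\rho^2\alpha_2\lambda^2z_1^2.\tag{5.5}
$$

**Lemma 5.9.** (a) Equation (5.4) has a solution $u_0$ on $\mathbb R$ with $0\le u_0\le Cm_2$.

(b) Take a regular solution. Suppose that $F'=u$ solves (5.4), with $0\le u\le Km_2$, on an interval containing the values of the process $x$. Then $\xi=\ell^1-F(x)$ and $\beta=|Z^1|+m_2|Z^2|$ satisfy

$$
|\mathcal Z\xi|\le C(1+\beta),\qquad|\mathcal D\xi|\le C(1+\beta+\beta|\mathcal Z\xi|).
$$

*Proof.* (a) By (P2) and (P3), $P(x,e^x)=-\kappa_2e^x+O(e^{2x})$ as $x\to-\infty$. So the region $0\le u\le e^x$ is forward invariant on some half-line $x\le x_0$. Take a locally uniform subsequential limit of the solutions with $u(-i)=0$, $i\to\infty$, and continue it by (P1).

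(b) We have $|u'|\le Cm_2$ and $\mathcal Z\xi=(1+u)Z^1-uZ^2+O(1)$. By Itô's formula and (3.6), $\mathcal D\xi=\frac12\mathcal Q(Z)+O(1+\beta)$, where

$$
\mathcal Q(z)=(1+u)q_1(x,z)-uq_2(x,z)-u'(z_2-z_1)^2 .
$$

By (5.4), $\mathcal Q$ vanishes at $(u,1+u)$. It therefore factors as

$$
\mathcal Q(z)=\big((1+u)z_1-uz_2\big)(c_1z_1+c_2z_2).
$$

The coefficient of $z_1^2$ in $\mathcal Q$ is bounded, so $c_1=O(1)$. The coefficient of $z_1z_2$ is $O(m_2)$, so $c_2=O(m_2)$. The claim follows. ∎

### 5.5. Proof of Theorem 5.2

By Lemma 5.3, there is a regular solution on some interval $[T_0,T]$ with $0<T-T_0\le1$. Fix $T_1\in(T_0,T)$. By Lemma 5.4, regular solutions agree on their common domain.

For existence, it suffices to bound the Lipschitz constant of a regular solution on $[t_0,T]$ independently of $t_0\in[0,T_0]$. Lemma 5.3 then extends the solution to time zero in steps of fixed length, and Theorem 3.1 applies. All constants in Steps 1–4 are independent of $t_0$ and of the starting point $(t,y)$.

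Call a process *sliceable* if its BMO norm on subintervals of $[t,T_1]$ of length $h$ tends to zero as $h\to0$, uniformly in $t_0$ and $(t,y)$. The processes considered below are functions of $(s,Y_s)$ and are bounded on $[T_0,T_1]$. By the Markov property, it is therefore enough to bound their expected squared integral over $[t,t+h]$ from every starting point with $t\le T_0$.

**Step 1: Bounds from the entropy estimate.** By (F4), Theorem 4.1(b) applies on $[t,T_1]$. Taking $\pi'=0$ and using (3.4), we get

$$
-C\le\ell^1\le C,\qquad\ell^N-C\le\ell^j\le C,\qquad m_1\ge c.\tag{5.6}
$$

The process $\log\sum_jp^je^{\ell^j}$ is thus bounded. Its drift is at least $\sum_jm_jf^j-C$. By (3.3),

$$
\Big\|\big(\textstyle\sum_jm_j|Z^j|^2\big)^{1/2}\Big\|_{[t,T_1]}\le C.\tag{5.7}
$$

**Step 2: $Z$ is sliceable in case (i).** By (5.6), $\mu_j\le Cm_j$, so $b$ has bounded BMO norm by (5.7). Let $C_1$ be the constant in (5.2). Under a measure $\mathbb Q$ whose drift has size at most $C_1b$, the drift of $\chi$ is at least $-C_1(1+b+|\mathcal Z\chi|^2)$. Thus

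$$
\exp\Big(2C_1\chi_s+2C_1^2\int_t^s(1+b)\Big)
$$

is a $\mathbb Q$-submartingale. By (B1) and (B2), $\chi_t\le C$. Since $\Psi\ge-C$ by (5.6), we obtain $\ell^N\ge-C$, and then $|\ell|\le C$.

Now (3.3) bounds $\|Z\|_{[t,T_1]}$, so Lemma 5.6 applies to $\ell$. Together with Lemma 5.8, it shows that for all small $\varepsilon$,

$$
\mathbb E\int_t^{t+h_\varepsilon}|Z|^2\le\omega(\varepsilon+C\sqrt\varepsilon),\qquad h_\varepsilon=\varepsilon^{\lceil1/\varepsilon\rceil}.
$$

Hence $Z$ is sliceable.

**Step 3: $Z$ is sliceable in case (ii).** We may assume $\alpha_1<\alpha_2$, since otherwise case (i) applies. Put

$$
\xi^0=\ell^1-\int_{-\infty}^xu_0 .
$$

By (5.6), $x\le C$, so $\xi^0$ is bounded. By (5.7), the process $\beta$ in Lemma 5.9 has bounded BMO norm. Lemmas 5.6 and 5.5(b) then show, as in Step 2, that $\mathcal Z\xi^0$ is sliceable.

We have $Z^1=\mathcal Z\xi^0+u_0\mathcal Zx$ and $Z^2-Z^1=\mathcal Zx+O(1)$. Hence

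$$
|\mathcal Dx|\le C_2\big(1+|\mathcal Z\xi^0|^2+|\mathcal Zx|^2\big)
$$

for some constant $C_2$, and

$$
\exp\Big(-2C_2x_s+2C_2^2\int_t^s\big(1+|\mathcal Z\xi^0|^2\big)\Big)
$$

is a submartingale. By sliceability and (B1), the supremum of $e^{-2C_2x}$ at most doubles when we move backward over an interval of a fixed small length. Since $x$ is bounded at $T_1$, it stays in a fixed interval $[-K,K]$.

Let $u_1$ solve (5.4) with $u_1(-K)=u_0(-K)+1$. On $[-K,K]$ it is bounded, and both $u_1-u_0$ and $m_2$ are bounded away from zero. Put $\xi^1=\ell^1-\int_{-K}^xu_1$. The argument used for $\xi^0$ shows that $\mathcal Z\xi^1$ is sliceable. Since

$$
\mathcal Z\xi^0-\mathcal Z\xi^1=(u_1-u_0)\,\mathcal Zx,
$$

the process $\mathcal Zx$ is sliceable, and so is $Z$.

**Step 4: The Lipschitz bound.** Choose $h>0$ so small that Lemma 5.4 applies on every interval of length at most $h$. By (F1),

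$$
\operatorname{Lip}g(t,\cdot)\le C\big(1+\operatorname{Lip}g((t+h)\wedge T_1,\cdot)\big).
$$

Iterating at most $\lceil T/h\rceil$ times gives the required bound. This proves existence.

**Step 5: Uniqueness.** Let $(\ell',Z',\pi')$ belong to another equilibrium. Suppose that $\ell'_s=g(s,Y_s)$ at some time $s$, as is true for $s=T$. By (F1), $\operatorname{Var}_t\ell'_s\le C(s-t)$ for $t\le s$.

In case (i), Lemma 5.8 gives $\|Z'\|_{[(s-h)^+,s]}\le\omega(h)$. If instead $\pi'$ is bounded, then (3.1) gives $|\mathcal D\ell'^j|\le C(1+|Z'^j|^2)$. Lemma 5.5(b) with $\beta=|Z'|$ then yields the same conclusion.

In both cases $\omega$ does not depend on $s$. Lemma 5.4 gives $\ell'=\ell$ on $[(s-h)^+,s]$ for a fixed $h>0$. Backward induction shows that $\ell'=\ell$ on $[0,T]$. Hence $Z'=Z$ and $\pi'=\hat\pi$. ∎

## 6. A special case: two regimes and the threshold for uniqueness

Let $n=2$ and $n_0=1$, and take $r=\theta=0$. Let $\epsilon_T\in\{1,2\}$ be independent of $W$, with probabilities $p_1,p_2$. The stock is a fair gamble, and $W^2$ has no effect on prices or preferences. Assumption 5.1 holds with the dummy factor $Y=W^1$. The strategy $\pi=0$ is an equilibrium, and its value is $X_0$.

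**Theorem 6.1.** Suppose that $\alpha_2>\alpha_1+1$. There is $c>0$ such that, for all sufficiently small $p_1>0$, this market has a continuum of equilibria with $J_0(\pi)\le p_1^{\,c}X_0$. Each satisfies (2.1) at every $t<T$, is bounded on every $[0,T-\varepsilon]$, and almost surely stops trading before $T$.

Consequently, for $N=2$, every model satisfying Assumption 5.1 has exactly one equilibrium if and only if $\alpha_2-\alpha_1\le1$.

In this market $\pi=a$ and $f^j=\frac12q_j$. So $\ell$ is a martingale for a connection on $\mathbb R^2$ (see Darling, 1995). We construct a nonconstant one with constant terminal value. Nonuniqueness of this kind is known for martingales on manifolds (see Kendall, 1992). Running a stopped Brownian motion at exploding speed is also a standard device (see Frei and dos Reis, 2011).

*Proof.* **Step 1: Choice of the correlation.** Put

$$
\rho^2=\frac{\alpha_1}{2\kappa_2-\kappa_1}\in(0,1),\qquad\mathbf e=\big(\rho,\sqrt{1-\rho^2}\big).
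$$

For $Z^j=z_j\mathbf e$, the forms $q_j$ are given by (5.3). The discriminant of the form $B$ in (5.5) is

$$
4\lambda^2\rho^2\big[\alpha_1(2\kappa_2-\kappa_1)-\kappa_2\alpha_2\big]=4\lambda^2\rho^2(\alpha_2-\alpha_1)\big(1-(\alpha_2-\alpha_1)\big)<0 .
$$

Hence $B$ is positive definite.

**Step 2: A curve that turns back.** Consider the system

$$
\Gamma_j''=q_j(x,\Gamma'),\qquad x=\Gamma_2-\Gamma_1,\qquad j=1,2.\tag{6.1}
$$

Write $\Gamma'=\varrho\,\mathbf n$ with $\mathbf n=(\cos\phi,\sin\phi)$, and use the arc length $\tau$ as parameter. Then (6.1) becomes

$$
\frac{d\Gamma}{d\tau}=\mathbf n,\qquad
\frac{d\phi}{d\tau}=R:=\cos\phi\;q_2(x,\mathbf n)-\sin\phi\;q_1(x,\mathbf n),\qquad
\frac{d\log\varrho}{d\tau}=\mathbf n\cdot q(x,\mathbf n).
$$

The right sides are bounded, so solutions exist for all $\tau\in\mathbb R$. By (P2) and (P3),

$$
R=\cos\phi\;B_x(\mathbf n)-\sin^3\!\phi\;P(x,0),
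$$

where $B_x$ is a quadratic form. As $x\to-\infty$, we have $B_x\to B$ and $0<P(x,0)\to0$. We can therefore fix $x_1$ such that

$$
R>0\quad\text{and}\quad R\ge c\cos\phi\qquad\text{for }x\le x_1,\ \ -\tfrac\pi2\le\phi\le\tfrac\pi4 .
$$

Start at $\tau=0$ from $\Gamma=(0,x_1)$, $\phi=-\pi/2$ and $\varrho=1$. For $\tau>0$, as long as $\phi\le\pi/4$, the angle increases and $dx/d\tau=\sin\phi-\cos\phi\le0$. Hence $\phi$ reaches $0$ and $\pi/4$ at finite values $\tau_1<\tau_2$.

For $\tau<0$, the curve begins as a graph $\Gamma_1=F(x)$ over $x\ge x_1$. Differentiating $u=F'=\Gamma_1'/x'$ and using (6.1) shows that $u$ solves (5.4), with $u(x_1)=0$. By (P1), the graph continues over all $x\ge x_1$. By (P2), $P(x,0)$ is bounded away from zero there, so $u(x)\ge c$ for large $x$. Thus $F(x)\ge cx-C$.

For small $p_1$, choose $\tau_0<0$ with $x(\tau_0)=\log(p_2/p_1)$. Put

$$
\mathcal L(\tau)=\Gamma(\tau)-\Gamma(\tau_0),\qquad G_j(\tau)=e^{-\kappa_j\mathcal L_j(\tau)} .
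$$

When $\ell=\mathcal L(\tau)$, the weights satisfy $\log(m_2/m_1)=x(\tau)$. On $[\tau_1,\tau_2]$ we have $\mathcal L_j\le c\log p_1$ for $j=1,2$, provided $p_1$ is small.

**Step 3: Closing a loop.** On $[\tau_1,\tau_2]$,

$$
\frac d{d\tau}\log\frac{G_1-1}{G_2-1}=-\kappa_1\cos\phi\,\frac{G_1}{G_1-1}+\kappa_2\sin\phi\,\frac{G_2}{G_2-1}.
$$

This is negative at $\tau_1$. It is positive at $\tau_2$ for small $p_1$, because $G_1$ is then large and $\kappa_2>\kappa_1$. So the ratio $(G_1-1)/(G_2-1)$ takes the same value at two points $\tau_3<\tau_4$ of $(\tau_1,\tau_2)$. The function $G_2$ is strictly decreasing on this interval. Therefore $G(\tau_4)$ lies in the open segment from $(1,1)$ to $G(\tau_3)$.

**Step 4: The equilibria.** We use two kinds of motion.

*Motion A.* The process $\ell$ moves along the arc $\mathcal L([\tau_0,\tau_4])$. The original parameter of (6.1) has stochastic differential $(T-t)^{-1/2}\mathbf e\cdot dW$. By Itô's formula and (6.1), the drift of $\ell^j$ is $\frac12q_j$.

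*Motion B.* The point $(e^{-\kappa_1\ell^1},e^{-\kappa_2\ell^2})$ moves along the segment from $(1,1)$ to $G(\tau_3)$. Its affine parameter has stochastic differential $(T-t)^{-1/2}dW^2$. Here $\Pi Z^j=0$, so $a=0$. Since $e^{-\kappa_j\ell^j}$ is a local martingale, the drift of $\ell^j$ is $\frac12\kappa_j|Z^j|^2=\frac12q_j$.

Start motion A at $\mathcal L(\tau)$ for any $\tau\in[\tau_3,\tau_4)$. When it reaches the endpoint $\mathcal L(\tau_4)$, switch to motion B, which is possible by Step 3. When motion B reaches $G(\tau_3)$, switch back to motion A. When either motion reaches its other endpoint, where $\ell=0$, stop.

Each motion ends before $T$, since $\int^T(T-t)^{-1}dt=\infty$. Each run of motion B ends at $\ell=0$ with the same positive conditional probability. So almost surely there are finitely many switches, and $\ell$ is absorbed at zero before $T$.

We have obtained a bounded solution of (3.1)–(3.2) with $|Z_t|\le C(T-t)^{-1/2}$. By Theorem 3.1, it gives an equilibrium that satisfies (2.1) at every $t$. Different starting points give different values of $\ell_0$, and hence different strategies. Finally,

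$$
J_0=X_0\sum_jp_je^{\mathcal L_j(\tau)}\le p_1^{\,c}X_0 .
$$

The last assertion of the theorem follows by combining this with Theorem 5.2(i). ∎

These equilibria are not uniformly bounded, by Theorem 5.2(ii). They are not doubling strategies, however: they lie in BMO, and their wealth is a positive uniformly integrable martingale. They also show that, for $\alpha_2>\alpha_1+1$, a power of $p_1$ is unavoidable in Theorem 4.1(a).

## 7. Economic analysis

### 7.1. Regimes driven by an economic index

Let $dY=b_0(Y)dt+\Sigma(Y)dW$. Suppose that $b_0$ and $\Sigma$ are smooth with bounded derivatives, and that $\Sigma\Sigma^\top$ is bounded and uniformly positive definite. Let $r$ and $\theta$ be bounded Lipschitz functions of $Y$. Finally, let

$$
\mathbb P(\epsilon_T=j\mid\mathcal F_T)=\varphi_j(Y_T),
$$

where $\varphi_j\ge\delta>0$ is smooth with bounded derivatives.

Then (F1) and (F3) follow from the standard estimates for SDE flows. The Bismut–Elworthy–Li formula (Elworthy and Li, 1994) gives (F2), and (F4) is immediate. So Assumption 5.1 holds, and Theorem 4.1(b) applies to every equilibrium with $T_1=T$.

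### 7.2. Hidden regimes

Let $\epsilon$ be an irreducible Markov chain on $S$ with generator $\Lambda$ and a strictly positive initial law. The interest rate is constant. The investor observes

$$
dO=\vartheta_{\epsilon_t}dt+d\bar W\in\mathbb R^n,
$$

where $\bar W$ is a Brownian motion independent of $\epsilon$. The first $n_0$ coordinates of $O$ are the standardized excess returns of the stocks. The remaining coordinates, if any, are further signals.

Assume that $\vartheta_1,\dots,\vartheta_N$ are affinely independent. For $N=2$ this only means $\vartheta_1\ne\vartheta_2$, so one stock with different drifts in the two regimes is enough.

**Proposition 7.1.** This model satisfies Assumption 5.1. For $N=2$ it has scalar correlation.

*Proof.* Let $\varpi^i$ be the filtered probability that $\epsilon_t=i$. Put $\hat\vartheta=\sum_i\varpi^i\vartheta_i$, and let $dW=dO-\hat\vartheta\,dt$ be the innovation. Then $\theta=\Pi\hat\vartheta$. By the filtering equation of Wonham (1964), $Y^i=\log(\varpi^i/\varpi^N)$ satisfies

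$$
dY^i=\Big[\sum_l\Lambda_{li}e^{Y^l-Y^i}-\sum_l\Lambda_{lN}e^{Y^l}+b_i(Y)\Big]dt+(\vartheta_i-\vartheta_N)\cdot dW,
$$

where $Y^N=0$ and $b_i=(\vartheta_i-\vartheta_N)\cdot(\hat\vartheta-\frac12\vartheta_i-\frac12\vartheta_N)$ is bounded and Lipschitz. Pathwise uniqueness holds, so the solution is strong and $W$ generates the observation filtration.

Use the norm $[y]=\max_{i\le N}y_i-\min_{i\le N}y_i$, with $y_N=0$. Compare two solutions $Y$ and $Y'$. The difference of the first sums is nonpositive at an index where $Y^i-Y'^i$ is largest, and nonnegative where it is smallest. The second sum is common to all indices. Hence, if $Y'$ is driven by $W+w$ for an absolutely continuous $w$,

$$
\frac d{ds}[Y-Y']\le C[Y-Y']+C|\dot w| .
$$

Taking $w=0$ gives the first part of (F1). The inequality also shows that $Y^{t,y}_{t+h}$ is $C\sqrt h$-Lipschitz in Cameron–Martin directions. The Gaussian Poincaré inequality then gives the second part.

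For (F2), add to $Y'$ the drift $K(Y-Y')/[Y-Y']$ until the paths meet, where $K=C[y-y']/h$. For $C$ large, they meet by time $t+h$. The diffusion matrix has full row rank, so Girsanov's theorem removes this drift at a relative entropy cost of at most $CK^2h$. Pinsker's inequality gives (F2).

Next, $p^j(t,y)=\sum_i(e^{(T-t)\Lambda})_{ij}e^{y_i}/\sum_ie^{y_i}$. Thus $\log p^j$ is a difference of two logarithms of sums of exponentials, and its first two derivatives in $y$ are uniformly bounded. Since the diffusion matrix is constant, (F3) follows. Irreducibility gives (F4). For $N=2$, take $H=\mathbb R(\vartheta_1-\vartheta_2)$. ∎

**Corollary 7.2.** In the hidden regime model, suppose that $N=2$ or that (1.2) holds. Then there is exactly one bounded equilibrium $\hat\pi$ for every horizon. Moreover, let $V^*_T=\sup_\pi\mathrm{CE}^1_0(X_T)$ be the optimal certainty equivalent for constant risk aversion $\alpha_1$. There is a constant $C$ such that, for all $T\ge1$,

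$$
C^{-1}V^*_T\le J_0(\hat\pi)\le\sup_\pi J_0(\pi)\le CV^*_T .
$$

Both suprema are over admissible strategies.

*Proof.* The first claim follows from Theorem 5.2. For the second, apply Theorem 4.1(b) with $T_1=T-1$. The model is time-homogeneous, so $g(T-1,\cdot)$ does not depend on $T$. For $t\le T-1$ we have $p^j_t\ge\min_{i,l}(e^{\Lambda})_{il}>0$. ∎

### 7.3. Interpretation

Corollary 7.2 shows that giving up commitment costs only $O(1/T)$ in annualized certainty-equivalent return. It also shows that $\alpha_2,\dots,\alpha_N$ change the value by at most a bounded factor. Over long horizons, the growth of the value is therefore set by the lowest risk aversion, however rare its regime is. Cheng et al. (2025, Proposition 3.8) found the corresponding limit for deterministic coefficients and independent risk aversion. Aggregation on a monetary scale was proposed partly to prevent one regime from dominating the decision. In these models it does not prevent this in the long run.

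The threshold $\alpha_2-\alpha_1=1$ has a simple heuristic explanation. When regime 1 dominates, the first-order condition controls the expectation of its marginal utility $X_T^{-\alpha_1}$. Regime 2 evaluates $X_T^{1-\alpha_2}$, and the first moment controls the second exactly when $\alpha_2-1\le\alpha_1$. Beyond that point, hedging against the gambles of future selves can create those same gambles.

## 8. Conclusion

For CRRA coefficients above one, we have constructed equilibria for beliefs-dependent utilities with hidden or correlated regimes, over any horizon and without portfolio constraints. The construction covers the factor models of Assumption 5.1 under condition (1.2), and those with two regimes and scalar correlation for any gap. For two regimes, a gap of one is the exact boundary between uniqueness in all these models and the existence of self-fulfilling equilibria in some. When regime probabilities are bounded below, every equilibrium retains a fraction of the pre-committed value that does not depend on the horizon.

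Existence remains open when both (i) and (ii) of Theorem 5.2 fail. We do not claim that (1.2) is sharp for $N\ge3$. Degenerate filters and risk aversion coefficients at most one are also not covered.
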